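# A short convergence proof for the indefinite proximal subgradient-based algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Han and Xia proved that their indefinite proximal subgradient-based algorithm (IPSB) reaches a region of the optimal value at a sublinear rate, assuming bounded subgradients and a start at a minimizer of the composite term. We prove their estimate by a two-line induction that uses no duality and no differentiability. The estimate holds as published when the initial parameter satisfies $\hat\lambda\ge1$. For every $\hat\lambda\in(0,1)$ we show that it is false as published, and the same proof gives a corrected estimate whose additional term cannot be reduced in general.

**Keywords** Nonsmooth optimization · Composite convex optimization · Dual averaging · Indefinite proximal term

## 1 Introduction

This note concerns the composite problem

$$\min_{x\in Q}\{F(x):=f(x)+h(x)\},\tag{1.1}$$

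where $Q\subseteq\mathbb R^n$ is closed and convex, $f,h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are proper and convex, and $h$ is a convex quadratic plus a convex function.

Nesterov's dual averaging [7] treats such problems by minimizing the sum of all past linearizations plus a proximal term. Xiao's regularized dual averaging (RDA) [11] linearizes only $f$. Following work on indefinite proximal terms in other methods [1, 3], Liu, Han and Xia [4] subtracted the curvature of $h$ from the proximal term and obtained IPSB. Their main result [4, Theorem 3.2] is that, if the computed subgradients have norm at most $L$, then the averaged iterate satisfies

$$F(\hat x_{k+1})-F_D^*-\lambda_{\max}P\le\frac{\tilde\beta_{k+1}}{k+1}\left(\gamma D+\frac{L^2}{2\gamma}\right)+\frac{T-\lambda_{\max}P}{k+1}.\tag{1.2}$$

The constants are recalled in Sects. 2 and 3. The proof in [4] follows [7]. It compares two families of value functions by Lagrangian relaxation, differentiates one family by Danskin's theorem, and shows that the gradients are Lipschitz continuous. It then sums the resulting descent inequalities, treating the first iteration separately.

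Other analyses are known for RDA, in settings more general than ours. McMahan [5] combines a follow-the-regularized-leader lemma with stability estimates and a separate treatment of composite terms. Joulani, György and Szepesvári [2] combine a regret decomposition with a bound on the forward regret. Closest to our argument is that of Siegel and Xu [10, Theorem 1]. They use quadratic growth at a minimizer and Young's inequality, then sum by parts and collect the leftover proximal and composite terms.

Our proof has two steps. First, we move the negative part of the proximal term into $h$. This turns IPSB into RDA with a nonnegative convex composite term $\psi$. The cancellation is used in [4] to make the subproblems strongly convex, and here it removes the indefinite matrices from the analysis altogether. Second, we consider the slack $S_k$ in the inequality to be proved. The iterate $x_k$ minimizes this slack, and the stronger claim $S_k\ge\psi$ passes from $k$ to $k+1$ by completing one square. No value function, stability lemma, regret decomposition or summation by parts is needed.

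The inequality $S_k\ge0$ is a form of the RDA bound of [11] and is not new. The use of quadratic growth is shared with [2, 5, 10], and bounding the minimum of a model by induction is the estimate sequence idea of [6, 8]. Our contribution is the reduction of IPSB and the short form of the induction.

One restriction must be added to the published statement. The sequence $\{\tilde\beta_k\}$ starts from a parameter $\hat\lambda$, and [4] allows any $\hat\lambda>0$. We prove (1.2) for $\hat\lambda\ge1$, even with $T\ge0$ replaced by zero. For $\hat\lambda<1$ the inequality (1.2) is false in general, and we prove it with an explicit $O(1/k)$ correction.

After one preliminary lemma, Sect. 2 recalls and rewrites the algorithm. Section 3 contains the proof, Sect. 4 gives two examples on the limits of the estimate, and Sect. 5 concludes.

### 1.1 Notations and preliminaries

The norm $\|\cdot\|$ is Euclidean, and $\|x\|_M^2:=x^TMx$ for any symmetric matrix $M$. We write $C:=Q\cap\operatorname{dom}h$ and assume that $C\neq\emptyset$.

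Fix a matrix $\Sigma_h\succeq0$ such that $h-\frac12\|\cdot\|_{\Sigma_h}^2$ is convex, for instance the Hessian of the quadratic part of $h$. Its largest eigenvalue is $\lambda_{\max}$.

In [4, (1.6)] the matrix $\Sigma_h$ is described by a subgradient inequality, which for closed $h$ implies our condition. Indeed, that inequality gives $h-\frac12\|\cdot\|_{\Sigma_h}^2$ a supporting affine function at every relative interior point of $\operatorname{dom}h$, so this function is convex on the relative interior. Convexity extends to $\operatorname{dom}h$ because a closed proper convex function is continuous along segments in its domain [9, Corollary 7.5.1].

Our only tool is the standard quadratic growth inequality.

**Lemma 1.1** *Let $z$ minimize $\phi:C\to\mathbb R$, and let $\phi-\frac12\|\cdot\|_M^2$ be convex on $C$. Then*

$$\phi(x)\ge\phi(z)+\tfrac12\|x-z\|_M^2,\quad\forall x\in C.$$

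*Proof* For $t\in(0,1)$, minimality and convexity give

$$\phi(z)\le\phi((1-t)z+tx)\le(1-t)\phi(z)+t\phi(x)-\tfrac{t(1-t)}2\|x-z\|_M^2.$$

Subtract $\phi(z)$, divide by $t$ and let $t\downarrow0$. □

## 2 The algorithm and its reformulation

### 2.1 SDA and PSB

Given $\gamma,\hat\lambda>0$, put

$$\tilde\beta_0=\tilde\beta_1=\hat\lambda,\qquad\tilde\beta_{k+1}=\tilde\beta_k+\frac1{\tilde\beta_k}\quad(k\ge1),\qquad\beta_k=\gamma\tilde\beta_k.\tag{2.1}$$

The choice in [7] is $\hat\lambda=1$. With $g_i\in\partial f(x_i)$ and $s_k=\sum_{i=0}^{k-1}g_i$, the Euclidean form of RDA is

$$x_k=\arg\min_{x\in Q}\left\{\langle s_k,x-x_0\rangle+kh(x)+\frac{\beta_k}2\|x-x_0\|^2\right\},\quad k\ge1.\tag{2.2}$$

It is called the proximal subgradient-based (PSB) method in [4]. The case $h\equiv0$ is simple dual averaging (SDA).

### 2.2 Algorithm IPSB

**Algorithm 1** (IPSB [4]) Choose $x_0\in\arg\min_{x\in Q}h(x)$ and set $s_0=0$. For $k=1,2,\dots$:

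1. Take $g_{k-1}\in\partial f(x_{k-1})$ and set $s_k=s_{k-1}+g_{k-1}$.
2. With $G_k=I-\frac k{\beta_k}\Sigma_h$, compute
$$x_k=\arg\min_{x\in Q}\left\{\langle s_k,x-x_0\rangle+kh(x)+\frac{\beta_k}2\|x-x_0\|_{G_k}^2\right\}.$$

The output after $k+1$ iterations is $\hat x_{k+1}=\frac1{k+1}\sum_{i=0}^kx_i$.

As in [4], these minimizers and subgradients are assumed to exist. Define

$$q(x):=\tfrac12\|x-x_0\|_{\Sigma_h}^2,\qquad\psi(x):=h(x)-h(x_0)-q(x).$$

Then $\psi$ is convex and $\psi(x_0)=0$. Lemma 1.1, applied to $h$ at $x_0$, shows that $\psi\ge0$ on $C$. By the definition of $G_k$,

$$kh(x)+\frac{\beta_k}2\|x-x_0\|_{G_k}^2=k\psi(x)+\frac{\beta_k}2\|x-x_0\|^2+kh(x_0).\tag{2.3}$$

Thus IPSB is the iteration (2.2) with $\psi$ in place of $h$.

## 3 Convergence analysis

For $k\ge0$ and $x\in C$, define the slack

$$S_k(x):=\frac{\beta_k}2\|x-x_0\|^2+\sum_{i=0}^{k-1}\left[\langle g_i,x-x_i\rangle+\psi(x)-\psi(x_i)+\frac{\|g_i\|^2}{2\beta_i}\right].$$

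The point $x_k$ minimizes $S_k$ over $C$. This is clear for $k=0$. For $k\ge1$ it holds because, by (2.3), $S_k$ differs from the objective in step 2 by a constant.

**Lemma 3.1** *For all $k\ge0$ and $x\in C$, we have $S_{k+1}(x)\ge\psi(x)$.*

*Proof* Use $\beta_{k+1}\ge\beta_k$, and then Lemma 1.1 with $\phi=S_k$ and $M=\beta_kI$:

$$\begin{aligned}
S_{k+1}(x)-\psi(x)&\ge S_k(x)-\psi(x_k)+\langle g_k,x-x_k\rangle+\frac{\|g_k\|^2}{2\beta_k}\\
&\ge S_k(x_k)-\psi(x_k)+\frac1{2\beta_k}\|\beta_k(x-x_k)+g_k\|^2.
\end{aligned}$$

The difference $S_k(x_k)-\psi(x_k)$ is zero for $k=0$, and is nonnegative for $k\ge1$ by induction. □

We now recall the remaining constants in (1.2). For $D>0$, let

$$\mathcal F_D:=\{x\in Q:\tfrac12\|x-x_0\|^2\le D\},\qquad F_D^*:=\inf_{x\in\mathcal F_D}F(x).$$

For a given $k$, let $P$ be any number with $\frac12\|x_i-x_0\|^2\le P$ for $0\le i\le k$.

The constant $T$ plays no part in our bound, but we need its sign to compare with (1.2). It is defined in [4] by $T:=V_1(0)-\langle g_0,\nabla V_1(0)\rangle+h(x_1)$, where

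$$V_1(s):=\max_{x\in Q}\left\{\langle s,x-x_0\rangle-h(x)-\frac{\beta_1}2\|x-x_0\|_{G_1}^2\right\}.$$

Taking $x=x_0$ gives $V_1(s)+h(x_0)\ge0$, while (2.3) and $\psi\ge0$ give $V_1(s)+h(x_0)\le\|s\|^2/(2\beta_1)$. Hence $V_1(0)=-h(x_0)$ and $\nabla V_1(0)=0$, so

$$T=h(x_1)-h(x_0)\ge0.\tag{3.1}$$

**Theorem 3.1** *Let Algorithm 1 be run with any $\gamma,\hat\lambda>0$, and suppose that $\|g_i\|\le L$ for all $i$. Then, for every $D>0$ and $k\ge0$,*

$$F(\hat x_{k+1})-F_D^*\le\frac{\tilde\beta_{k+1}}{k+1}\left(\gamma D+\frac{L^2}{2\gamma}\right)+\frac{k\lambda_{\max}P}{k+1}+\frac{L^2}{2\gamma(k+1)}\left(\frac1{\hat\lambda}-\hat\lambda\right).\tag{3.2}$$

*In particular, if $\hat\lambda\ge1$, then (1.2) holds, and it still holds with $T$ replaced by $0$.*

*Proof* Let $x\in\mathcal F_D$ with $F(x)<\infty$. Since $F=f+\psi+q+h(x_0)$, Jensen's inequality and the subgradient inequality for $f$ give

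$$\begin{aligned}
(k+1)[F(\hat x_{k+1})-F(x)]&\le\sum_{i=0}^k\big[\langle g_i,x_i-x\rangle+\psi(x_i)-\psi(x)+q(x_i)-q(x)\big]\\
&=\frac{\beta_{k+1}}2\|x-x_0\|^2+\sum_{i=0}^k\frac{\|g_i\|^2}{2\beta_i}+\sum_{i=1}^kq(x_i)-\big[S_{k+1}(x)+(k+1)q(x)\big].
\end{aligned}\tag{3.3}$$

The last bracket is nonnegative by Lemma 3.1, because $\psi(x)\ge0$ and $q(x)\ge0$. The other three terms are at most

$$\gamma\tilde\beta_{k+1}D,\qquad\frac{L^2}{2\gamma}\sum_{i=0}^k\frac1{\tilde\beta_i},\qquad k\lambda_{\max}P,$$

respectively, and (2.1) gives

$$\sum_{i=0}^k\frac1{\tilde\beta_i}=\tilde\beta_{k+1}+\frac1{\hat\lambda}-\hat\lambda.\tag{3.4}$$

Dividing by $k+1$ and taking the supremum over $x$ proves (3.2). If $\hat\lambda\ge1$, the last term of (3.2) is nonpositive. Dropping it leaves (1.2) with $0$ in place of $T$, and (3.1) then gives (1.2). □

**Remark 3.1** Squaring (2.1) yields $\tilde\beta_{k+1}^2\le\hat\lambda^2+(2+\hat\lambda^{-2})k$. Hence, if one $P$ bounds the whole sequence of iterates, then

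$$F(\hat x_{k+1})-F_D^*\le\lambda_{\max}P+O(1/\sqrt k)$$

for every fixed $\hat\lambda>0$. The rate announced in [4] is therefore unaffected by the correction.

**Remark 3.2** Relaxing the condition on $x_0$ is listed as future work in [4]. Lemma 3.1 does not use that condition. For any starting point $x_0\in C$, it shows that the last bracket in (3.3) is at least $\psi(x)+q(x)=h(x)-h(x_0)$. So (3.2) holds for any such start after adding $(h(x_0)-\inf_{\mathcal F_D}h)/(k+1)$ to its right-hand side.

## 4 Examples

In both examples $Q=\mathbb R$, $\gamma=L=1$, $x_0=0$ and $\psi\equiv0$. The iterates are then $x_i=-s_i/\tilde\beta_i$.

### 4.1 The published bound fails for $\hat\lambda<1$

The last step of the proof in [4] bounds the sum in (3.4) by $\tilde\beta_{k+1}$, which requires $\hat\lambda\ge1$. The following example shows that the statement itself needs this restriction.

Fix $k\ge1$ and $0<\varepsilon<1/\tilde\beta_k$, and take

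$$f(x)=|x-\varepsilon|,\qquad h(x)=\frac\varepsilon2x^2,\qquad\Sigma_h=D=\varepsilon.$$

The subgradients $g_0,\dots,g_k$ alternate between $-1$ and $1$. For $i\le k$ we thus have $x_i=0$ when $i$ is even and $x_i=1/\tilde\beta_i$ when $i$ is odd. We may take $P=1/(2\hat\lambda^2)$. Moreover, $T=\varepsilon/(2\hat\lambda^2)$ and $0\le F_D^*\le\varepsilon$.

Subtract the right-hand side of (1.2) from its left-hand side and multiply by $k+1$. As $\varepsilon\downarrow0$, the result tends to

$$\sum_{\substack{1\le i\le k\\ i\text{ odd}}}\frac1{\tilde\beta_i}-\frac{\tilde\beta_{k+1}}2=\frac12\left(\sum_{i=1}^k\frac{(-1)^{i-1}}{\tilde\beta_i}-\hat\lambda\right).\tag{4.1}$$

For $k=1$ this equals $\frac12(1/\hat\lambda-\hat\lambda)$. Hence, for each $\hat\lambda\in(0,1)$, the bound (1.2) fails when $\varepsilon$ is small. Also, (3.2) becomes an equality in the limit, so its last term cannot be multiplied by any factor less than one.

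The failure is not confined to $k=1$. The alternating sum in (4.1) is at least $1/\tilde\beta_1-1/\tilde\beta_2>1/\hat\lambda-\hat\lambda$. Thus (4.1) is positive for every $k\ge1$ when $\hat\lambda\le1/\sqrt2$. This range includes the value $\hat\lambda=10^{-3}$ used in [4, Sect. 4.1].

### 4.2 The error need not tend to zero

Take $f(x)=|x-1|$, $h(x)=x^2$ and $\Sigma_h=2$. Lemma 3.1 at $x=1$ gives

$$\sum_{i=0}^k|x_i-1|=\sum_{i=0}^kg_i(x_i-1)\le\frac{\tilde\beta_{k+1}}2+\sum_{i=0}^k\frac1{2\tilde\beta_i}=O(\sqrt k).$$

Therefore $\hat x_{k+1}\to1$ and $F(\hat x_{k+1})\to1$, whereas $F_D^*=F(1/2)=3/4$ for $D\ge1/8$. So the term containing $\lambda_{\max}P$ cannot be deleted from (3.2).

## 5 Conclusions

IPSB is regularized dual averaging applied to $F-q$. With bounded subgradients, its convergence estimate follows from the single inductive inequality $S_{k+1}\ge\psi$. This proves the main theorem of Liu, Han and Xia for $\hat\lambda\ge1$, without the constant $T$. For $0<\hat\lambda<1$ the published inequality fails in general, and (3.2) replaces it.
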